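# GAUSSIAN UNIVERSALITY OF THE RISK IN LOW-CONTRAST BOUNDARY ESTIMATION

Claude

*Autonomous unpublished manuscript*

An unknown set $G\subset[0,1]^N$ is to be estimated, with the measure of the symmetric difference as loss, from

1) a noisy image,
2) a sample from a density that jumps across the boundary of $G$, or
3) a Poisson forest whose intensity jumps across that boundary.

The laws on the two sides are known, and their log-likelihood ratio satisfies a Cramér condition. We prove that at small contrast problems 1) and 3) and the Gaussian white noise problem have nearly the same risk functions. Every estimator in one of them has a counterpart in any other which uses $1+\varepsilon$ times as much information and has at most $1+\varepsilon$ times the risk, at every Borel set $G$. The required bound on the contrast does not depend on the sample size or the dimension. With small additive terms, the result extends to all powers of the loss, and to problem 2) on compact classes with a restriction on volumes. As the contrast vanishes and the information grows, the minimax risks for smooth, monotone and convex boundaries therefore agree, constant included (under the same restriction in problem 2)). This covers contrasts at which Le Cam equivalence fails.

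*Key words and phrases:* Boundary fragment, edge, exact constant, Lindeberg method, Poisson forest, small jump.

## 1. Introduction

Tsybakov (1994) studied edge estimation, density support estimation and the Poisson forest side by side, and showed that they share their optimal convergence rates on the usual classes of sets. In his concluding remarks he allowed a non-zero background and a jump $a_n\to0$, and noted that the rates persist with $na_n^2$ in place of $n$. See also Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). We ask whether more than the rates coincide. Is an accuracy that is attainable in one of the models attainable in the others, and is $na_n^2$ the exact measure of the information in the data?

For a change-point on the line, and for finite-dimensional families of boundaries, a small jump is known to produce a Gaussian limit (Bhattacharya and Brockwell (1976), Dümbgen (1991), Müller and Song (1996), Dachian and Yang (2015)). These results use weak convergence of a process with a fixed number of parameters. In nonparametric problems exact risks are usually transferred by Le Cam equivalence (Brown and Low (1996), Nussbaum (1996), Reiß (2008), Ray and Schmidt-Hieber (2018)). That theory requires more smoothness than an indicator function has. We check in Section 7 that equivalence does fail when $a_n$ decreases slowly, even for smooth boundaries.

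The work closest in method concerns channel universality in low-rank matrix estimation (Krzakala, Xu and Zdeborová (2016), Deshpande, Abbe and Montanari (2017)). There Lindeberg's method, in the form given by Chatterjee (2006), compares free energies up to an additive error. Guionnet, Ko, Krzakala and Zdeborová (2023) deduce that the large deviations of overlaps are universal for product priors.

Here we compare the risk functions themselves, with a relative error, at all sets simultaneously. Theorem 1 involves no class of sets, prior or entropy condition. Its proof rests on two observations. First, the error of each Lindeberg step is dominated by a deterministic shift of the log-likelihood, proportional to the loss. Second, although this shift depends on the unknown set, a small part of the data can reproduce it.

Sections 2 and 3 give the models and the comparison theorems, which are proved in Sections 4 and 5. Section 6 treats minimax constants, and Section 7 shows which features of the comparison cannot be improved.

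## 2. Statistical Models

Let $G$ be a Borel subset of $[0,1]^N$. At each point $x$ the background and the object are described by known, mutually absolutely continuous finite measures $\nu_0(x,\cdot)$ and $\nu_1(x,\cdot)$ on a standard Borel space $\mathcal Y$. They depend measurably on $x$, and $\nu_0$ is a probability. Put
$$\ell=\log\frac{d\nu_1}{d\nu_0},\qquad a(x)^2=4\int(e^{\ell/2}-1)^2\,d\nu_0 .$$
We assume $a(x)>0$ and call $a=\sup_x a(x)$ the *contrast*. Our Cramér condition is
$$\int\exp\Big(\frac{|\ell|}{Ba(x)}\Big)\,d(\nu_0+\nu_1)\le B\quad\text{for all }x. \tag{2.1}$$
It holds with a fixed $B$ for small shifts of Gaussian, logistic, Laplace or Cauchy noise. It also holds for binary images whose probabilities stay away from 0 and 1.

**Model 1.** (Noisy image) Both $\nu_0$ and $\nu_1$ are probabilities. The data are independent pairs $(X_i,Y_i)$, $i\le n$. Here $X_i$ has a known law $\mu_i$ and, given $X_i=x$, $Y_i$ has the law $\nu_{1_G(x)}(x,\cdot)$. Put $\mu=\sum_i\mu_i$.

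**Model 2.** (Density with a jump) The contrast $a$ is constant and $1+b=(1+a/2)^2$. The data are $n$ independent points with density
$$c_G(1+b1_G),\qquad c_G=(1+b\,\mathrm{mes}\,G)^{-1},$$
where mes is Lebesgue measure. Put $\mu=n\,\mathrm{mes}$.

**Model 3.** (Poisson forest) The data form a Poisson process $\{(X_i,Y_i)\}$ with intensity $\mu(dx)\nu_{1_G(x)}(x,dy)$, where $\mu$ is a known finite measure. When $\mathcal Y$ is one point, this includes the ordinary forest with intensity $n(1+b1_G)$.

In each model the *information measure* is $\iota(dx)=a(x)^2\mu(dx)$. The Gaussian model with information measure $\iota$ is the following.

**Model W.** (White noise) The data are
$$S(A)=\int_A(1_G-\tfrac12)\,d\iota+W_\iota(A),$$
where $W_\iota$ is Gaussian white noise with variance measure $\iota$. For $\iota=na^2\,\mathrm{mes}$ this amounts to observing $a1_G\,dx+n^{-1/2}dW$.

In Models 1 and 3 define
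$$S(A)=\sum_i\ell(X_i,Y_i)1_A(X_i)-\int_A\big(\nu_1(x,\mathcal Y)-1\big)\,\mu(dx). \tag{2.2}$$
In Models 1, 3 and W, $S(A)$ is then the log-likelihood ratio of the set $A$ against the empty set.

The loss is $d(G,G')=m(G\Delta G')$, where $m$ is a probability measure on the cube. We write $d_1$ when $m=\mathrm{mes}$. Estimators may be randomized, and their values are arbitrary Borel sets.

## 3. Comparison of Risk Functions

Consider two experiments $\mathcal E$ and $\mathcal F$ with information measures $\iota$ and $\iota'$. Let $I=\iota([0,1]^N)>0$ and $0<\varepsilon<1$, and suppose that
$$\iota'\ge(1+\varepsilon)\iota,\qquad B^{-1}Im\le\iota\le BIm. \tag{3.1}$$
The two experiments may differ in their noise laws, designs, contrasts and sample sizes.

**THEOREM 1.** *For every $B$ there is $c=c(B)>0$ with the following property. Let each of $\mathcal E,\mathcal F$ be Model 1, 3 or W, and let (3.1) hold. Suppose that those of them which are not Model W satisfy (2.1) and have contrast at most $c\varepsilon^{10}$. Then for every estimator $\hat G$ in $\mathcal E$ there is an estimator $\tilde G$ in $\mathcal F$ such that*
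$$E_G\,d(\tilde G,G)\le(1+\varepsilon)\,E_G\,d(\hat G,G)\quad\text{for all Borel sets }G. \tag{3.2}$$

**THEOREM 2.** *Let $q>0$ and $m=\mathrm{mes}$. Under the assumptions of Theorem 1, with $c=c(B,q)$, for every $\hat G$ in $\mathcal E$ there is $\tilde G$ in $\mathcal F$ such that*
$$E_G\,d_1^q(\tilde G,G)\le(1+\varepsilon)\,E_G\,d_1^q(\hat G,G)+CI^{-q}\quad\text{for all Borel sets }G, \tag{3.3}$$
*where $C=C(B,q,\varepsilon)$.*

**THEOREM 3.** *(i) Let $m=\mathrm{mes}$. Let $\mathcal G$ be totally bounded for $d_1$, with $\sup_{G,G'\in\mathcal G}|\mathrm{mes}\,G-\mathrm{mes}\,G'|<1$. In Theorems 1 and 2 allow either or both experiments to be Model 2, and require the contrasts to be at most $a_0$. Then (3.2) and (3.3) hold for all $G\in\mathcal G$ with $C_0e^{-c_0I}$ added on the right. The positive constants $a_0,c_0,C_0$ depend only on $B,q,\varepsilon,\mathcal G$.*

*(ii) Theorems 1 and 2 also hold when $\mathcal F$ consists of independent pairs with $X_i\sim\mu_i$ and $Y_i=a1_G(X_i)+\xi_i$, where $a\le c\varepsilon^{10}$, $\iota'=a^2\sum_i\mu_i$, and the laws of the errors are unknown except that*
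$$E(\xi_i|X_i)=0,\qquad E(\xi_i^2|X_i)=1,\qquad E(e^{|\xi_i|/B}|X_i)\le B.$$
*One estimator $\tilde G$ serves for all such laws.*

REMARKS.

1) Since (3.2) holds at each $G$, it transfers adaptive bounds, local minimax bounds and oracle inequalities, with their constants up to the two factors $1+\varepsilon$. Read in the other direction, it transfers lower bounds.

2) There is no additive term in (3.2). Thus it applies equally to nonparametric classes, to parametric classes, and to finite classes with exponentially small risk.

3) Model 1 includes independent uniform points and the design with one uniform point in each pixel. In both cases $\mu=n\,\mathrm{mes}$. It also includes the regular grid, if $d$ is the proportion of misclassified grid points.

## 4. A Replacement Lemma

In this section $C$ denotes constants depending only on $B$. Let $\Omega$ be a finite set. For $h\in\mathbb R^\Omega$ let $\|h\|$ be the maximum norm and $|h|$ the vector of absolute values. Put $\Lambda(u)=\log\sum_\omega e^{u_\omega}$, and let $\langle\cdot\rangle_u$ be the average with weights proportional to $e^{u_\omega}$.

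Call $\varphi\in C^3(\mathbb R)$ *admissible* if $|\varphi''|,|\varphi'''|\le\varphi'$ and $\varphi'$ grows at most polynomially. Our test functions are
$$\psi(u,v)=\varphi(\Lambda(u)-\Lambda(v)),\qquad \varphi\text{ admissible}.$$
For $p=(u,v)$ write $p+h=(u+h,v+h)$, and let $\partial_h$ be the derivative in this direction. For a vector $\Delta\ge0$, the derivative of $\psi$ in the direction $(\Delta,-\Delta)$ is
$$g_\Delta=\varphi'(\Lambda(u)-\Lambda(v))\,\big(\langle\Delta\rangle_u+\langle\Delta\rangle_v\big)\ge0 .$$
It is linear in $\Delta$, and
$$|\partial_{h_1}\cdots\partial_{h_j}\psi|\le C\|h_2\|\cdots\|h_j\|\,g_{|h_1|},\qquad j=1,2,3, \tag{4.1}$$
$$e^{-4\|h\|}g_\Delta(p)\le g_\Delta(p+h)\le e^{4\|h\|}g_\Delta(p). \tag{4.2}$$
To see (4.1), note that the derivatives of $\Lambda$ are joint cumulants. A cumulant of order at most three containing $h_1$ is bounded by $C\langle|h_1|\rangle$ times the norms of its other arguments, and the chain rule finishes the proof. For (4.2), the shift by $h$ changes $\varphi'$ and each of the two averages by a factor of at most $e^{2\|h\|}$.

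For random vectors $H,H'\in\mathbb R^\Omega$ write $H\approx H'\ [\Delta]$ if
$$E\psi(u+H,v+H)\le E\psi(u+H'+\Delta,\,v+H'-\Delta)$$
for all $u,v,\psi$, and the same holds with $H$ and $H'$ exchanged. Because $u$ and $v$ are arbitrary, this relation has the following properties.

- It persists when $\Delta$ is increased.
- It is transitive, the vectors $\Delta$ being added.
- It is preserved by sums of independent terms, the vectors $\Delta$ being added. (Condition on all terms but one.)

Now let $\mu$ be a finite measure on some space, $G$ a measurable subset, $0<a(x)\le\eta$, and $\iota=a^2\mu$. Consider
$$S(A)=\sum_i\zeta_i1_A(X_i)+\int_A\lambda\,d\mu$$
in two cases. In the first there is a single pair $(X,\zeta)$ with law $\mu(dx)\nu(x,d\zeta)$, where $\mu$ and $\nu(x,\cdot)$ are probabilities, and $\lambda=0$. In the second the pairs form a Poisson process with intensity $\mu(dx)\nu(x,d\zeta)$, and $\lambda$ is a deterministic function. Assume that at every $x$
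$$\Big|\int\zeta\,d\nu+\lambda-(1_G-\tfrac12)a^2\Big|\le\eta a^2,\quad \Big|\int\zeta^2d\nu-a^2\Big|\le\eta a^2,\quad \int e^{|\zeta|/(Ba)}d\nu\le B. \tag{4.3}$$
Let $S'=(1_G-\frac12)\iota+W_\iota$.

**LEMMA 1.** *Let $K$ be a measurable function with values in $\mathbb R^\Omega$, and put $V=\int|K|\,d\iota$.*

*(i) If $\|K(x)\|\le k$ for all $x$, where $k\ge1$ and $k\eta$ is below a constant depending on $B$, then*
$$\int K\,dS\approx\int K\,dS'\quad[C\eta k^2V].$$

*(ii) If $\|K(x)\|\le s$ for all $x$, then $\int K\,dW_\iota\approx0\ [CsV]$.*

*Proof.* Put $H=\int K\,dS$ and $H'=\int K\,dS'$. Define
$$\mathcal L\psi=\int\Big[(1_G(x)-\tfrac12)\partial_{K(x)}\psi+\tfrac12\partial^2_{K(x)}\psi\Big]\iota(dx),$$
$$\mathcal A\psi(p)=\int\Big[\int\{\psi(p+\zeta K(x))-\psi(p)\}\,\nu(x,d\zeta)+\lambda(x)\partial_{K(x)}\psi(p)\Big]\mu(dx).$$
When $k\eta$ is small, (4.3) gives $\int|\zeta|^je^{4k|\zeta|}d\nu\le Ca(x)^j$ for $j=1,3$. Expand $\psi(p+\zeta K(x))$ to second order. By (4.1) and (4.2) the remainder is at most $Ck^2|\zeta|^3e^{4k|\zeta|}g_{|K(x)|}(p)$. With (4.3) this yields
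$$|\mathcal A\psi-\mathcal L\psi|\le C\eta k^2g_V. \tag{4.4}$$
Let $\Delta=C_1\eta k^2V$ with $C_1$ large. Let $H'_t$ be Gaussian with $t$ times the mean and covariance of $H'$.

In the Poisson case let $H_t$ be distributed as $H$ with $\mu$ replaced by $t\mu$, independently of the Gaussian vector. Put
$$J(t)=E\psi\big((u+t\Delta,\,v-t\Delta)+H'_t+H_{1-t}\big).$$
The vectors have moments of all orders and the derivatives of $\psi$ grow polynomially, so we may differentiate. The derivative $J'(t)$ is the expectation of $\mathcal L\psi-\mathcal A\psi+g_\Delta$ at the same random point. It is nonnegative by (4.4), and $J(0)\le J(1)$ is the required inequality.

In the case of a single pair let $H_t$ equal $H$ with probability $t$ and $0$ otherwise, and define $J$ as before. With $p=(u+t\Delta,v-t\Delta)+H'_t$,
$$J'(t)=E\big[(\mathcal L\psi+g_\Delta)(p+H_{1-t})-\mathcal A\psi(p)\big].$$
Given $p$, (4.1) and (4.2) show that
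$$E|\mathcal L\psi(p+H)-\mathcal L\psi(p)|\le Ck^2g_V(p)\,E\big(|\zeta|e^{4k|\zeta|}\big)\le C\eta k^2g_V(p),$$
$$Eg_\Delta(p+H)\ge g_\Delta(p)\,Ee^{-4k|\zeta|}\ge\tfrac12g_\Delta(p).$$
Together with (4.4), these give $J'\ge0$ again.

In both cases the reverse inequality follows by using $H'_{1-t}+H_t$, which only changes the signs of $\mathcal L$ and $\mathcal A$. For (ii) use the same interpolation with $H=0$ and the bound $|\frac12\int\partial_{K(x)}^2\psi\,d\iota|\le Csg_V$ from (4.1). ∎

By the rule for independent sums, part (i) extends to any number of independent pairs.

The measure (2.2) satisfies (4.3), with $\zeta=\ell$, as soon as $Ca\le\eta$ and $\eta$ is small. Indeed, $\int\zeta\,d\nu+\lambda$ equals $\int(\ell-e^\ell+1)\,d\nu_0$ outside $G$ and $\int(\ell e^\ell-e^\ell+1)\,d\nu_0$ on $G$. By (2.1) these are $\mp\frac12\int\ell^2d\nu_0+O(a(x)^3)$. Likewise, both $a(x)^2$ and $\int\ell^2d\nu_1$ equal $\int\ell^2d\nu_0+O(a(x)^3)$.

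## 5. The Estimators and Their Risks

We first allow estimators with values in
$$\mathbb F=\{f\in L^\infty(m):0\le f\le1\},\qquad d(f,G)=\int|f-1_G|\,dm=m(G)+\int f\,(1-2\cdot1_G)\,dm .$$
The set $\mathbb F$ is compact and metrizable in the weak* topology, and the loss is affine and continuous in $f$. Each $f$ is represented by the upper limit of its dyadic $m$-averages, so that $f(x)$ is jointly measurable in $(f,x)$.

**LEMMA 2.** *Let $\beta(G)$ be any real function. Suppose that for every finitely supported prior $\Pi$ some $\mathbb F$-valued estimator $\tilde f$ in a dominated experiment satisfies*
$$\int E_Gd^q(\tilde f,G)\,d\Pi\le\int\beta\,d\Pi.$$
*Then one randomized estimator has risk at most $\beta(G)$ for all $G$.*

*Proof.* In a dominated experiment with a compact metric action space and a loss continuous in the action, the risk functions of randomized rules form a convex set which is compact for pointwise convergence (Le Cam (1955), Strasser (1985)). The minimax theorem gives the assertion on each finite family of parameters. The finite intersection property gives it on all of them. ∎

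Models 1, 2, 3 and W are each dominated by the law corresponding to $G=\emptyset$. It is therefore enough to treat a finitely supported prior $\Pi$.

*Construction.* Let $\delta=\varepsilon/C_2$, where $C_2$ is large and depends only on $B$ and $q$. Let $k$ be the least odd integer exceeding $2+\delta^{-2}$, and put $\eta=\delta^4/k^3$. Since $\eta$ is of order $\varepsilon^{10}$, (4.3) holds in the non-Gaussian experiments if $c$ is small enough.

Let $\mathcal T$ be a finite family of functions $\tau:\{0,1\}^k\to[0,1]$, to be chosen later. We write $\tau(G_1,\dots,G_k)$ for the function $x\mapsto\tau(1_{G_1}(x),\dots,1_{G_k}(x))$. Let $\Omega$ consist of all $\omega=(G_1,\dots,G_k,\tau)$ with $G_j\in\operatorname{supp}\Pi$ and $\tau\in\mathcal T$. Let $\pi$ be the product of $\Pi^{\otimes k}$ and the uniform law on $\mathcal T$. Put
$$f_\omega=(1-\delta)\,\tau(G_1,\dots,G_k)+\frac\delta k\sum_{j=1}^k1_{G_j}.$$

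Split the data of $\mathcal F$ into two parts $S_1,S_2$ with information measures $\iota$ and $\delta\iota$. To do so, let $\rho=d\iota/d\iota'$. Independently send each observation at $x$ to the first part with probability $\rho(x)$ and to the second with probability $\delta\rho(x)$, and discard it otherwise. Divide the deterministic term of (2.2) in the same proportions. In Model W, two independent parts are obtained in the usual way by adding auxiliary Gaussian noise.

Let $w=I\,dm/d\iota$, so that $w\le B$. Let $\langle\cdot\rangle_{\mathcal F}$ be the average over $\Omega$ with weights proportional to
$$\pi(\omega)\exp\Big\{\sum_{j=1}^kS_1(G_j)+\delta\int wf_\omega\,dS_2\Big\}. \tag{5.1}$$
The estimator is $\tilde f=\langle f_\omega\rangle_{\mathcal F}$. It is an exponentially weighted aggregate, as in Catoni (2004) and Dalalyan and Tsybakov (2008), of functions of $k$ posterior draws.

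In $\mathcal E$, let $\langle\cdot\rangle_{\mathcal E}$ be the average over a uniform $\tau$ and $k$ independent draws from the posterior given all the data.

**LEMMA 3.** *Fix the true set $G$ and put $D_\omega=d(f_\omega,G)$. Let $\kappa=\delta^2I/2$ and $\kappa_\pm=(1\pm C_3\delta)\kappa$, with a suitable $C_3=C_3(B)$. For every admissible $\varphi$,*
$$E_G\,\varphi\big(\kappa_-\,d(\tilde f,G)\big)\le E_G\,\varphi\big(-\log\langle e^{-\kappa_+D}\rangle_{\mathcal E}\big). \tag{5.2}$$

*Proof.* Define
$$K^1_\omega=\sum_j(1_{G_j}-1_G),\qquad K^2_\omega=\delta w\,(f_\omega-1_G).$$
Up to a term independent of $\omega$, the exponent in (5.1) is $H_{\mathcal F}=\int K^1dS_1+\int K^2dS_2$. The weights of $\langle\cdot\rangle_{\mathcal E}$ are proportional to $\pi e^{H_{\mathcal E}}$, where $H_{\mathcal E}=\int K^1dS$ and $S$ is the log-likelihood in $\mathcal E$.

As the loss is affine, $D_\omega\ge(\delta/k)\sum_jd(G_j,G)$. Hence
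$$\int|K^1|\,d\iota\le\frac{BIk}\delta D,\qquad \int|K^2|\,\delta\,d\iota=2\kappa D,\qquad \int K^2(1_G-\tfrac12)\,\delta\,d\iota=-\kappa D.$$
We make three replacements.

First, regard the label of the part as a coordinate of the design point, with $K=0$ for discarded observations. Lemma 1(i) replaces $H_{\mathcal F}$ by a sum of two independent Gaussian vectors, with $\Delta=C\eta k^3\delta^{-1}ID$.

Second, Lemma 1(ii) with $s=B\delta$ replaces the second Gaussian vector by its mean $-\kappa D$, with $\Delta=C\delta\kappa D$.

Third, Lemma 1(i) replaces the first Gaussian vector by $H_{\mathcal E}$, with the same $\Delta$ as in the first step.

The first or third step is omitted when the experiment concerned is Model W. Since $\eta k^3\delta^{-1}I=2\delta\kappa$, we obtain
$$H_{\mathcal F}\approx H_{\mathcal E}-\kappa D\quad[C_3\delta\kappa D].$$
With $u=\log\pi+\kappa_-D$ and $v=\log\pi$, this relation gives
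$$E_G\,\varphi\big(\log\langle e^{\kappa_-D}\rangle_{\mathcal F}\big)\le E_G\,\varphi\big(-\log\langle e^{-\kappa_+D}\rangle_{\mathcal E}\big).$$
Finally, $\log\langle e^{\kappa_-D}\rangle_{\mathcal F}\ge\kappa_-\langle D\rangle_{\mathcal F}=\kappa_-d(\tilde f,G)$ by Jensen's inequality. ∎

*Proof of Theorem 1.* Let $\mathcal T$ contain only the majority function. (Majority votes of a few samples are used in a similar way by Li, Ma and Wang (2002).) With $\varphi(t)=t$, (5.2) and Jensen's inequality give
$$E_Gd(\tilde f,G)\le\frac{\kappa_+}{\kappa_-}\,E_G\langle D\rangle_{\mathcal E}. \tag{5.3}$$

Now draw $G$ from $\Pi$. Let $p(x)\le1/2$ be the smaller of the posterior probabilities, in $\mathcal E$, of $x\in G$ and $x\notin G$. The Bayes risk in $\mathcal E$ is $E\int p\,dm$.

Given the data, $G,G_1,\dots,G_k$ are independent with the same law. A single $G_j$ disagrees with $G$ at $x$ with probability at most $2p$. Put $y=1-2p$. By Chernoff's bound and the inequality $1-y^2\le4p$, the majority disagrees with $G$ at $x$ with probability
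$$p+y\,P\{\mathrm{Bin}(k,p)>k/2\}\le p+y(1-y^2)^{k/2}\le p+4py\,e^{-(k-2)y^2/2}\le(1+4\delta)p .$$
So the $\Pi$-average of (5.3) is at most $(1+5\delta)\kappa_+/\kappa_-\le1+\varepsilon$ times the Bayes risk in $\mathcal E$.

Apply Lemma 2 with $\beta(G)=(1+\varepsilon)E_Gd(\hat G,G)$, and call the resulting estimator $f^*$. Take $\tilde G=\{x:f^*(x)>U\}$, with $U$ independent and uniform on $[0,1]$. Its conditional expected loss is $d(f^*,G)$ for every $G$. ∎

For other powers of the loss the majority vote need not be nearly optimal. We show that the performance of any given estimator can be matched by one of finitely many functions of a few posterior draws. The proof uses an energy increment, as in Frieze and Kannan (1999).

Fix $f\in\mathbb F$ and put $r(G)=d(f,G)$. Say that a list $G_1,\dots,G_j$ *explains* $G$ if $r(G_i)\le r(G)$ for all $i$ and
$$d(\tau(G_1,\dots,G_j),G)\le(1+5/\sqrt k)\,r(G)$$
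for some $\tau:\{0,1\}^j\to\{0,1/k,\dots,1\}$.

**LEMMA 4.** *Let $P$ be a finitely supported law on sets, and let $p_j(G)$ be the probability that $j$ independent draws from $P$ explain $G$. Then*
$$\int|\log p_k(G)|^q\,dP(G)\le C(k,q).$$

*Proof.* Take any sets $G_1,\dots,G_{k+1}$, ordered so that $r_i=r(G_i)$ is nondecreasing. We claim that $G_1,\dots,G_j$ explains $G_{j+1}$ for some $1\le j\le k$.

Let $f_j$ be the conditional expectation of $f$ under $m$, given the algebra generated by $G_1,\dots,G_j$. By orthogonality,
$$\sum_{j=1}^k\|f_{j+1}-f_j\|_2^2\le\|f-f_1\|_2^2\le\|f-1_{G_1}\|_2^2\le r_1 .$$
Choose $j$ with $\|f_{j+1}-f_j\|_2^2\le r_1/k$. We have $d(f_{j+1},G_{j+1})=r_{j+1}$ and $d(G_1,G_{j+1})\le2r_{j+1}$. Since $f_j-f_{j+1}$ is orthogonal to $1$ and $1_{G_1}$,
$$d(f_j,G_{j+1})-r_{j+1}=2\int(f_j-f_{j+1})(1_{G_1}-1_{G_{j+1}})\,dm\le\sqrt{8/k}\;r_{j+1}.$$
Round $f_j$ to multiples of $1/k$ in the direction of $1_{G_1}$. This can increase the error only on $G_1\Delta G_{j+1}$, so it adds at most $2r_{j+1}/k$ to the loss. The claim follows.

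A list that explains $G$ still does so when a set $G'$ with $r(G')\le r(G)$ is appended. A draw from $P$ has this property with probability at least $p_j(G)$. Hence $p_k\ge p_j^k$ for $j\le k$, and on the event $A_t=\{G:p_k(G)\le t^k\}$ all the $p_j$ are at most $t$.

Apply the claim to $k+1$ independent draws, on the event that they all lie in $A_t$. A union bound over the orderings and over $j$ gives
$$P(A_t)^{k+1}\le k\,(k+1)!\;t.$$
Thus $-\log p_k(G)$ has an exponential tail with constants depending only on $k$. ∎

*Proof of Theorem 2.* Let $\mathcal T$ consist of all functions $\{0,1\}^k\to\{0,1/k,\dots,1\}$. For $C_q$ large,
$$\varphi(t)=\big(C_q\log(1+e^{t/C_q})\big)^q$$
is admissible, because the second and third derivatives of $(\log(1+e^t))^q$ are bounded by a multiple of the first. Also $t^q\le\varphi(t)\le(t+C_q)^q$ for $t\ge0$.

Condition on the data of $\mathcal E$ and on the randomization in $\hat G$. Use Lemma 4 with $P$ the posterior and $f=1_{\hat G}$. If $G_1,\dots,G_k$ explains $G$, then $d(G_j,G)\le2r(G)$ for all $j$, and so $D_\omega\le(1+6\delta)r(G)$ for some $\tau\in\mathcal T$. Therefore
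$$0\le-\log\langle e^{-\kappa_+D}\rangle_{\mathcal E}\le\kappa_+(1+6\delta)\,d_1(\hat G,G)+\log|\mathcal T|-\log p_k(G).$$
Insert this in (5.2), average over $\Pi$, and use $(x+y)^q\le(1+\delta)x^q+C(q,\delta)y^q$. Since the conditional law of $G$ is $P$, Lemma 4 gives
$$\int E_Gd_1^q(\tilde f,G)\,d\Pi\le(1+\varepsilon/2)\int E_Gd_1^q(\hat G,G)\,d\Pi+CI^{-q}.$$
Lemma 2 yields an estimator $f^*$ satisfying this bound at each $G$.

Divide the cube into cells of measure at most $I^{-2}$. In each cell let $\tilde G$ be the set where $f^*$ exceeds a uniform threshold, the thresholds being independent. Given $f^*$, the loss has mean $d_1(f^*,G)$. By Hoeffding's inequality its deviation from the mean has $q$-th absolute moment at most $CI^{-q}$. The same inequality for $(x+y)^q$ now gives (3.3). ∎

*Proof of Theorem 3.* (i) Suppose first that $\mathcal E$ is Model 2. A forest with intensity $(1+\varepsilon/4)n(1+b1_G)$ has at least $n$ points, except with probability at most $e^{-c'n}$. Given their number, the points are a sample from Model 2. Thus $\hat G$ gives an estimator in this forest whose risk is larger by at most $e^{-c'n}\le e^{-c'I}$. We continue with this forest as $\mathcal E$ and with $\varepsilon/2$ in place of $\varepsilon$.

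Suppose now that $\mathcal F$ is Model 2. Reserve $\lfloor\varepsilon n/8\rfloor$ observations to estimate $\mathrm{mes}\,G$. With variances and covariances taken under Lebesgue measure,
$$P_G(X_1\in A)=\mathrm{mes}\,A+b\,c_G\operatorname{Cov}(1_A,1_G).$$
Fix a finite $t$-net in $\mathcal G$, and let $b\le t$. By Hoeffding's inequality, the empirical frequencies estimate $\operatorname{Cov}(1_A,1_G)$ to within $2t$ for all $A$ in the net, except with probability $C'e^{-c'I}$.

Choose $A$ in the net to minimize the resulting estimate of $\operatorname{Var}1_A-2\operatorname{Cov}(1_A,1_G)$. Then $\operatorname{Var}(1_A-1_G)\le9t$. This variance is at least $z(1-z)$, where $z=|\mathrm{mes}\,A-\mathrm{mes}\,G|$ is bounded away from 1. So $z$ can be made an arbitrarily small multiple of $\eta$ by the choice of $t$.

From the other observations take a Poisson number with mean $n'=(1-\varepsilon/4)n$. This is possible except with probability $C'e^{-c'n}$, and it gives a Poisson process with intensity $n'c_G(1+b1_G)$. Put $\hat c=(1+b\,\mathrm{mes}\,A)^{-1}$, and treat this process as a forest with $\mu=n'\hat c\,\mathrm{mes}$. Its information measure exceeds $(1+\delta)\iota$ when $a$ is small.

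The only discrepancy is that $\nu$ in (4.3) is multiplied by $c_G/\hat c=1+O(az)$. As $\zeta=\log(1+b)=O(a)$, the first two moments change by $O(a^2z)$. Hence (4.3) holds, with $B$ enlarged if necessary. Lemma 3 therefore applies conditionally on the reserved observations, outside the exceptional event. Since the loss is at most 1, the exceptional events add at most $C_0e^{-c_0I}$ to the risk. The rest of the proofs is unchanged.

(ii) Let $Z_i$ be independent standard normal variables. In place of (2.2) use $S(A)=\sum_i\zeta_i1_A(X_i)$, where
$$\zeta_i=a\big(Y_i-a/2+\sqrt{\eta/2}\,Z_i\big).$$
Condition (4.3) holds for all the allowed error laws, with a larger $B$. So does (5.2), whose right side does not involve those laws. The added noise makes the family of laws of $(X_i,\zeta_i)_{i\le n}$ dominated. Apply Lemma 2 with the pair (set, error laws) as parameter, building $\tilde f$ from the marginal of the prior on sets. ∎

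## 6. Minimax Constants

Let $N\ge2$ and $N'=N-1$. A boundary fragment is the set under the graph of a function $g:[0,1]^{N'}\to[0,1]$. We use three classes from Tsybakov (1994).

1. $\mathcal G_{0,\gamma}$ consists of the fragments with $h\le g\le1-h$ such that $g$ has continuous derivatives of all orders less than $\gamma$, and $g(z)$ differs by at most $L|z-x|^\gamma$ from the corresponding Taylor polynomial at $x$, for all $x,z$. Here $\gamma,L>0$ and $0<h<1/2$.
2. $\mathcal G_{\rm mon}$ consists of the fragments with $g$ monotone in each coordinate.
3. $\mathcal G_{\rm conv}$ consists of the convex subsets of the cube.

All three are totally bounded for $d_1$.

Consider Models 1, 2, 3 with $\mu=n\,\mathrm{mes}$ and constant contrast $a_n$, and assume (2.1) with a fixed $B$ in Models 1 and 3. Let $R_{j,q}(\mathcal G,n)$ be the minimax value of $E_Gd_1^q$ over $\mathcal G$ in Model $j$. Let $R_q(\mathcal G,I)$ be the same quantity in Model W with $\iota=I\,\mathrm{mes}$.

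**THEOREM 4.** *Let $a_n\to0$ and $na_n^2\to\infty$, and let $j\in\{1,2,3\}$.*

*(i) Let $\mathcal G$ be one of the three classes. When $j=2$, restrict the last two to sets of measure at most some fixed $m_0\in(0,1)$. Then, for every $q>0$,*
$$\frac{R_{j,q}(\mathcal G,n)}{R_q(\mathcal G,na_n^2)}\longrightarrow1 .$$

*(ii) For $q\ge1$ there is a constant $C_*\in(0,\infty)$, depending only on $\gamma,N,q$, such that whenever $L(\sqrt{N'}/2)^\gamma<1/2-h$,*
$$R_{j,q}(\mathcal G_{0,\gamma},n)^{1/q}=(C_*+o(1))\,L^{N'/(\gamma+N')}\,(na_n^2)^{-\gamma/(\gamma+N')}.$$

*Proof.* (i) Each class is stable under vertical compression by a factor $\theta<1$. For $\mathcal G_{0,\gamma}$ we compress the graph towards height $1/2$, and for the other classes we compress the set towards height 0. Compression turns white noise data with information density $I$ into data with density $I/\theta$ on a horizontal band. Outside the band the compressed set is known, so the data there can be simulated. Estimating the compressed set and stretching back shows that
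$$R_q(\mathcal G,I)\le\theta^{-q}R_q(\mathcal G,I/\theta).$$

Put $I=na_n^2$, and compare Model $j$ with Model W at $I/(1+\varepsilon)$ and at $(1+\varepsilon)I$. By Theorems 2 and 3(i) and the last inequality, for large $n$ each of $R_{j,q}(\mathcal G,n)$ and $R_q(\mathcal G,I)$ is at most $(1+\varepsilon)^{1+q}$ times the other, plus $CI^{-q}$.

It remains to show that $I^qR_q(\mathcal G,I)\to\infty$. For fixed $J$ and large $I$, the class contains $2^J$ sets which differ by the inclusion or omission of $J$ disjoint pieces of measure $1/I$. One may use bumps on a hyperplane or caps of a small ball. Under the uniform prior the pieces give independent testing problems with a fixed positive error probability. This is Assouad's argument, and it gives $\liminf I^qR_q\ge c'J^q$ with $c'$ independent of $J$.

(ii) By (i) we may work in Model W. Consider white noise with unit information density on $[0,T]^{N'}\times\mathbb R$. Let $r(T,M)$ be the minimax $L^q$-norm of the loss over the functions that satisfy the smoothness condition with $L=1$ and have $|g|\le M$. Put $r(T)=\sup_Mr(T,M)$. Rescaling gives
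$$R_q(\mathcal G_{0,\gamma},I)^{1/q}=I^{-1}r(T,AT^\gamma),\qquad T=(LI)^{1/(\gamma+N')},\quad A=\frac{1/2-h}L. \tag{6.1}$$

We need a pilot estimator. On a cube of side $\sigma\ge1$ use coordinates scaled to the unit cube. Maximize the likelihood over the polynomials of degree less than $\gamma$ with coefficients in $\sigma^\gamma\mathbb Z$. One candidate $p_0$ lies uniformly within $C\sigma^\gamma$ of $g$.

Suppose that $p-p_0$ has coefficient vector $\sigma^\gamma z$. The log-likelihood ratio of $p$ to $p_0$ is normal, with variance $v=\|p-p_0\|_1\asymp|z|\sigma^{\gamma+N'}$ and mean at most $-v/2+\|p_0-g\|_1$. Summing the Gaussian tail bounds over $z$ shows that a maximizer $\hat g$ exists almost surely and that
$$P\{\|\hat g-g\|_\infty>t\sigma^\gamma\}\le C\exp(-c't\sigma^{\gamma+N'}),\qquad t\ge t_0, \tag{6.2}$$
uniformly in $M$. The same holds for any fixed positive information density, with other constants. In particular $r(T)<\infty$ for $T\ge1$.

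For $T\ge T_0\ge1$, cover the cube of side $T$ by $\lceil T/T_0\rceil^{N'}$ subcubes of side $T_0$ and estimate separately on each. Minkowski's inequality gives $r(T)\le\lceil T/T_0\rceil^{N'}r(T_0)$. Hence
$$r(T)/T^{N'}\longrightarrow C_*:=\inf_{T\ge1}r(T)/T^{N'}.$$
Assouad's argument with one bump in each unit cube shows that $C_*>0$. Since $r(T,AT^\gamma)\le r(T)$, only a lower bound on $r(T,AT^\gamma)$ remains to be proved.

Take any $M$, and data with information density $1+\varepsilon$. Use a part with density $\varepsilon$ to compute $\hat g$ on subcubes of side $T/J$. Here $J$ is a fixed integer with
$$(\sqrt{N'}/2)^\gamma+2t_0J^{-\gamma}\le A,$$
which exists by the assumption on $L$. Let $\hat p$ be a polynomial of degree less than $\gamma$ closest to $\hat g$ in the uniform norm. Comparison with the Taylor polynomial of $g$ at the centre gives
$$\|g-\hat p\|_\infty\le(\sqrt{N'}\,T/2)^\gamma+2\|\hat g-g\|_\infty .$$
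By (6.2) this is at most $AT^\gamma$ outside an event of exponentially small probability.

Subtracting $\hat p$ from the vertical coordinate preserves Lebesgue measure and the smoothness condition. Apply to the remaining data, so transformed, a nearly minimax estimator for the bound $AT^\gamma$. We may assume that it contains everything below height $-AT^\gamma$ and nothing above $AT^\gamma$. On the exceptional event its loss is at most $T^{N'}(AT^\gamma+\|g-\hat p\|_\infty)$, which contributes $o(1)$ by (6.2). So the $L^q$-norm of the loss is at most $r(T,AT^\gamma)+o(1)$, uniformly in $M$.

By rescaling, the supremum over $M$ of the minimax value at density $1+\varepsilon$ equals $r(T')/(1+\varepsilon)$, where $T'=(1+\varepsilon)^{1/(\gamma+N')}T$. Therefore
$$r(T,AT^\gamma)\ge C_*T^{N'}/(1+\varepsilon)-o(1).$$
As $\varepsilon$ is arbitrary, (6.1) completes the proof. ∎

## 7. Optimality of the Comparison

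The following examples use the ordinary forest and Model W. For two sets $G_0\subset G_1$, the least possible sum of their $d_1$-risks is $\mathrm{mes}(G_1\setminus G_0)(1-\mathrm{TV})$, where TV is the total variation distance between the two laws of the data.

*Examples.* 1) *Small contrast and extra information are both needed.* Take the empty set and the whole cube, fix $a$, and let $n\to\infty$. By Chernoff's theorem the least sum of risks in the forest is $\exp\{-(\chi+o(1))n\}$, where
$$\chi=\max_{0\le s\le1}\{1+sb-(1+b)^s\}.$$
At $s=1/2$ the function in braces equals $a^2/8$ and has a positive derivative, so $\chi>a^2/8$. In Model W with information $(1+\varepsilon)na^2$ the exponent is $(1+\varepsilon)a^2/8$. Thus, for each fixed $a$, (3.2) fails for all sufficiently small $\varepsilon$, whatever constant multiplies its right side.

2) *The factor in front of the risk cannot be 1.* Take the empty set and a set of measure $t\to0$. Then TV is $O(t)$ in the forest and of order $\sqrt t$ in Model W. No fixed increase of the intensity makes up for this.

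3) *The comparison does not come from Le Cam equivalence.* We argue in the manner of Brown and Zhang (1998). For fixed $\lambda>0$, the class $\mathcal G_{0,\gamma}$ accommodates $J\asymp n^{N'/(\gamma+N')}$ disjoint bumps of measure $\lambda/n$. Include each independently with probability $1/2$, and try to guess which are present.

In Model W with information $na_n^2$, each guess succeeds with probability at least $1/2+c'a_n\sqrt\lambda$. In a forest whose intensity has been multiplied by any fixed $M$, the best success probability is at most $1/2+M\lambda a_n$. The posterior is a product, so the number of correct guesses of any rule is stochastically dominated by the corresponding binomial variable.

For small $\lambda$ the two probabilities differ by order $a_n$. If $Ja_n^2\to\infty$, there is a number of correct guesses which is exceeded with probability tending to 1 in Model W and to 0 in the forest. The Le Cam deficiency then tends to its largest value, while Theorems 1–4 still apply if $a_n\to0$.

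## 8. Concluding Remarks

1. The exponent 10 in Theorem 1 comes from the choice of $k$ and $\eta$, and is unlikely to be the best one.

2. For a given prior the estimator (5.1) is explicit. The estimator that works at all sets at once is obtained by compactness. We make no claim about its computation, and its values need not belong to the class under study.

3. The constant $C_*$ is characterized as an infimum, and we have no closed form for it. When the condition on $L$ in Theorem 4(ii) fails, the ratios of the minimax risks still tend to 1, but we have not proved that the normalized risks converge.

4. The proof uses the fact that the expected log-likelihood is an affine function of the set, as is the loss $d$. The Hausdorff distance lacks this property and is not covered.
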